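# Deadline Constrained Data Aggregation in Unit Disk Networks Is Hard to Approximate Within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study data aggregation in unit disk networks under the protocol interference model, where the reporting sensors, the routing tree and the schedule are chosen jointly. For equal interference and communication ranges, we show that there is a constant $c>0$ for which it is NP-hard to decide whether all $n$ sensors can be aggregated by a deadline $D$, or fewer than $n^{1-c}$ can be aggregated by time $n^cD$. Unless P = NP, this rules out an $n^c$-approximation in this model, both for utility maximization with a relaxed deadline and for minimum latency aggregation scheduling. For the latter problem, we use a recent algorithm for submodular orienteering to obtain the ratio $O(\sqrt{\Delta\log\Delta})$, where $\Delta$ is the maximum degree. The hardness depends on the two ranges being nearly equal. If their ratio is a constant greater than one, a $1-1/e$ fraction of the optimal monotone submodular utility can be collected, in expectation, in $O(D)$ slots.**

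## I. Introduction

A sensor network that must report by a deadline has three decisions to make: which sensors report, along which tree, and in which time slots. Zheng and Shroff [18] studied the first and the third, for a submodular utility on a given tree under 1-hop interference. They gave a bi-criteria approximation for in-network aggregation and left the joint choice of the tree open.

We study this joint problem in the model most often used for aggregation scheduling. The sensors lie in the plane, links have length at most 1, and a transmission disturbs every receiver within distance $\rho\ge1$. The classical case is $\rho=1$.

The geometry suggests that the problem should be easy to approximate. All sensors can be aggregated in $O(R+\Delta)$ slots, where $R$ is the hop radius and $\Delta$ is the maximum degree [12], [17]. For fixed $\rho>1$, this is within a constant factor of the optimum. For $\rho=1$, however, many nearby sensors can sometimes transmit together, so $\Delta$ is not a lower bound. To our knowledge, neither a constant ratio nor a superconstant hardness result was known for this case, which dates back to [5].

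We show that the best possible ratio is polynomial. Our contributions are as follows.

- For $\rho=1$, unless P = NP, no polynomial time algorithm guarantees an $n^{-c}$ fraction of the optimal utility, where $c>0$ is a small constant. This holds even if the utility just counts sensors and the deadline may be exceeded by a factor $n^c$. Minimum latency is also NP-hard to approximate within $n^c$ (Theorem IV.1).
- For $\rho=1$, we give an $O(\sqrt{\Delta\log\Delta})$-approximation for minimum latency, using the algorithm of [3] as a subroutine (Theorem V.1). Earlier ratios were linear in $\Delta$ up to logarithmic factors.
- For fixed $\rho>1$, we observe that standard tools give a constant bi-criteria approximation for every monotone submodular utility (Proposition V.1).

Section II reviews earlier work and Section III defines the problems. Section IV proves the hardness result, Section V presents the algorithms, and Section VI concludes. One geometric lemma is proved in the appendix.

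## II. Related Work

Chen, Hu and Zhu [5] proved that minimum latency aggregation is NP-hard in unit disk graphs, and gave a $(\Delta-1)$-approximation. The schedules of length $O(R+\Delta)$ in [12], [17] give the ratio $O(1+\Delta/\log n)$ for $\rho=1$. Wan et al. [17] obtain constant ratios for fixed $\rho>1$.

The closest hardness result is that of Gandhi et al. [9], who show that the problem is $n^{1-\epsilon}$-hard in general graphs, where the conflicts can be prescribed freely. They also give an $O(\log n)$-approximation for interval graphs and an $\tilde O(\sqrt{dn})$-approximation for average degree $d$. In a unit disk graph, $\sqrt{dn}=\Omega(\Delta)$.

The deadline constrained problem has mostly been studied under 1-hop interference. On a given tree, additive utility can be maximized exactly [11], and submodular utility is treated in [18]. Choosing the tree as well is NP-hard [1].

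Our reduction passes through a problem on colored graphs that resembles flood filling games [6] and shortest common supersequence [13]. Its analysis borrows three ideas: fingerprinting modulo primes [14], reading a cheap solution as a system of short lists [2], [7], and attaching long paths to serve auxiliary vertices, as in hardness proofs for spanners [8]. It does not use the PCP theorem. The first stage of our algorithm follows the greedy approach to connectivity scheduling in [10].

## III. System Model and Problem Formulation

A network consists of a set $V$ of $n$ sensors and a sink $s_0$, at distinct rational points of the plane. A *link* is an ordered pair of distinct nodes at distance at most 1. We assume that the resulting graph is connected. Its maximum degree is $\Delta$, and $R$ is the largest hop distance from $s_0$.

Two distinct links $(u,v)$ and $(u',v')$ are *compatible* if $|u-v'|>\rho$ and $|u'-v|>\rho$. In particular, they share no node. A set of links is compatible if its members are pairwise compatible. Reversing all its links keeps it compatible.

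A *schedule* assigns a compatible set to each time slot. It *collects* a sensor $u$ if some walk from $u$ to $s_0$ has its links scheduled in strictly increasing slots. Let $L_A(S)$ be the minimum length of a schedule that collects every sensor in $S$.

It is customary to require that each sensor transmit only once, along a tree. This makes no difference. For each collected $u$, let $t(u)$ be the latest slot in which such a walk from $u$ starts, and keep only the first link of that walk, in slot $t(u)$. Its receiver $v$ is either the sink or has $t(v)>t(u)$. The kept links therefore form a tree in which every collected sensor transmits once, after its children.

Let $f$ be a normalized, nondecreasing, submodular function on $2^V$, given by a value oracle.

**Problem 1:** $\max_{S\subseteq V}f(S)$ s.t. $L_A(S)\le D$.

**Problem 2:** Find a schedule of minimum length $L^*=L_A(V)$ that collects $V$.

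An *$(a,b)$-approximation* for Problem 1 returns a schedule of length at most $bD$ that collects at least $1/a$ of the optimal utility.

Clearly $L^*\ge R$. Also $L^*\ge\log_2(n+1)$, because one slot of a tree schedule at most halves the number of nodes that have not yet transmitted.

## IV. Hardness of Deadline Constrained Data Aggregation

**Theorem IV.1.** *Let $\rho=1$. There is a constant $c>0$ such that, given a network and a deadline $D$, it is NP-hard to distinguish the following cases:*

1. *some schedule of length $D$ collects all $n$ sensors;*
2. *every schedule of length at most $n^cD$ collects fewer than $n^{1-c}$ sensors.*

*Hence, unless P = NP, Problem 1 with $f(S)=|S|$ has no polynomial time $(n^c,n^c)$-approximation, and Problem 2 has no polynomial time $n^c$-approximation. The same holds for $1\le\rho\le1+n^{-10}$.*

We first create a gap for a problem on colored graphs (Section IV-A). We then show that a unit disk network can simulate any colored graph (Sections IV-B to IV-D).

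### A. Draining a colored graph

**Definition IV.1.** *A **colored graph** is a connected loopless undirected graph $H$ with a root $r$ and a color $\chi(e)$ on each edge. A word of colors **drains** a vertex $u$ if the colors along some walk from $u$ to $r$ form a subsequence of the word. The **volume** of a vertex set is its share of the total degree of $H$.*

The walk can always be shortened to a simple path. We write $N$ for the number of vertices plus the number of edges of $H$.

**Proposition IV.1.** *For some NP-complete problem, an instance of sufficiently large length $m$ can be mapped in polynomial time to a colored graph with $N\ge m$ and an integer $1\le k\le2N$, such that:*

1. *for a yes-instance, some word of length at most $k$ drains every vertex;*
2. *for a no-instance, every word of length at most $mk$ drains volume at most $2/m$.*

Manders and Adleman [15] proved that it is NP-complete to decide, for positive integers $A_1,A_2,A_3<2^m$, whether $A_1x^2+A_2y=A_3$ has a solution in nonnegative integers. By the four-square theorem, this is equivalent to the existence of a zero in $\mathbb Z^5$ of
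$$F(z)=A_1z_1^2+A_2(z_2^2+z_3^2+z_4^2+z_5^2)-A_3 .$$
A *move* is one of the $10m$ vectors that have a single nonzero entry $\pm2^j$, with $0\le j<m$. Every zero of $F$ is a sum of at most $5m$ moves.

Let $\Pi$ be the set of the first $T=m^{26}$ primes. The colors are a symbol $*$ and the pairs $(p,y)$ with $p\in\Pi$ and $y\in\mathbb Z_p^5$. For each $(p,p')\in\Pi^2$ we build a *block*:

- Its *states* are the pairs $(y,y')\in\mathbb Z_p^5\times\mathbb Z_{p'}^5$. Its *entry* is the state $(0,0)$.
- For each state $(y,y')$ and move $b$, a new path of four edges joins $(y,y')$ to $(y+b,y'+b)$. Its colors are $(p,y)$, $(p',y')$, $(p,y+b)$, $(p',y'+b)$, in this order.
- Each state with $F(y)\equiv0\pmod p$ is joined to a common *exit* vertex by an edge of color $*$.

A set of colors *opens* a block if some path from the entry to the exit uses only these colors. Put $\Lambda=150m^3$.

**Lemma IV.1.** *If $F$ has no integer zero, then a set $\mathcal C$ of at most $\Lambda T$ colors opens at most $T^2/m$ blocks.*

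*Proof:* For $z\in\mathbb Z^5$, let
$$\Pi(z)=\{p\in\Pi:(p,z\bmod p)\in\mathcal C\},\qquad\theta(z)=|\Pi(z)|/T .$$
Put $\epsilon=1/(4m\Lambda)$ and $t=4\Lambda/\epsilon=O(m^7)$. We claim that if $Z$ is a set of at most $10mt$ vectors whose entries have absolute value at most $t2^m$, then
$$\sum_{z\in Z}\theta(z)\le2\Lambda. \tag{IV.1}$$
Two distinct vectors of $Z$ are congruent modulo only $O(m)$ primes. The primes that identify some two vectors of $Z$ therefore contribute at most $|Z|^3O(m)/T=O(1/m)$ to the sum. For each other prime, distinct vectors give distinct colors, so these primes together contribute at most $|\mathcal C|/T\le\Lambda$. This proves the claim.

Call $z$ *heavy* if $\theta(z)\ge\epsilon$. Let $M$ consist of $0$ and all vectors reachable from $0$ by moves that land only on heavy vectors. If $|M|\ge t$, the first $t$ vectors of a breadth-first search would contradict (IV.1), since $(t-1)\epsilon>2\Lambda$. Hence $|M|<t$. Let $\partial M$ be the set of vectors outside $M$ that are one move away from $M$. None of them is heavy, and (IV.1) applies to $\partial M$.

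Suppose that block $(p,p')$ is open. A simple path through it lifts to a sequence of moves in $\mathbb Z^5$ starting at $0$. Every vector $z$ after the start has $p,p'\in\Pi(z)$, and the last vector satisfies $p\mid F(z)$. There are two cases.

*Case 1: the sequence leaves $M$.* Then $(p,p')\in\Pi(z)^2$ for some $z\in\partial M$. The fraction of such pairs is at most
$$\sum_{z\in\partial M}\theta(z)^2\le2\epsilon\Lambda=\frac1{2m}.$$

*Case 2: the sequence stays in $M$.* Then $p$ divides one of fewer than $t$ nonzero integers $F(z)$, $z\in M$, each having $O(m)$ bits. There are only $O(m^8)\le T/(2m)$ such primes. ■

*Proof of Proposition IV.1:* Put $J=2m+1$, $k_0=25mT$ and $k=2Jk_0$. We build $H$ in three steps.

1. For each pair in $\Pi^2$, form a chain of $J$ copies of its block. The exit of each copy is the entry of the next, and the last exit is $r$.
2. In each copy, join every vertex other than the exit to that exit by a new *delay path* of $Jk_0$ edges colored $*$.
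3. Let $E_0$ be the number of edges so far. Attach $mE_0$ leaves to the first entry of every chain, by edges colored $*$.

The graph is connected and has polynomial size. Since it contains a delay path, $m\le N$ and $k\le2N$.

Suppose that $F$ has a zero $z^q$, reached by moves through $0=z^0,z^1,\dots,z^q$, with $q\le5m$. Let $\omega(z)$ be a word that lists the colors $(p,z\bmod p)$ for all $p\in\Pi$. Let $w$ be the word $\omega(z^0)^4\cdots\omega(z^q)^4$ followed by $*$. It has length at most $k_0$, and it leads from entry to exit in every block. The word $*^{Jk_0}$ brings every vertex to an entry or to $r$. Thus $*^{Jk_0}w^J$, of length at most $k$, drains all vertices.

Suppose that $F$ has no zero, and consider a word of length at most $mk$. It contains at most $mk\le\Lambda T$ colors. It cannot traverse $J$ delay paths, because $mk<J\cdot Jk_0$. So if it drains the first entry of a chain along a simple path, this path crosses some copy without using a delay path, and the colors of the word open that block. By Lemma IV.1, this happens for at most a $1/m$ fraction of the chains.

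A leaf can be drained only if its neighbor is. The edges of step 3 therefore contribute at most $1/m$ to the drained volume. The other $E_0$ edges contribute at most $1/m$ as well. ■

### B. Parallel links

The simulation rests on the following property of two dense clusters at unit distance.

**Lemma IV.2.** *Let $\rho=1$, let $d$ be a unit vector, and call $\langle y,d\rangle$ the height of $y$. Let $Y$ be a finite set in which any two points $y,y'$ have equal heights, or heights that differ by more than $|y-y'|^2$. Then a set of two or more links from $Y$ to $Y+d$ is compatible if and only if all of them have the form $(y,y+d)$ and all senders have the same height.*

*Proof:* We have
$$|y'+d-y|^2=1+2\langle y'-y,d\rangle+|y'-y|^2. \tag{IV.2}$$
So $y$ and $y'+d$ are within distance 1 exactly when $y'=y$ or $y'$ is strictly lower than $y$. This gives sufficiency.

Conversely, if $(y_1,y_1'+d)$ and $(y_2,y_2'+d)$ are compatible links, then
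$$\langle y_1',d\rangle\le\langle y_1,d\rangle\le\langle y_2',d\rangle\le\langle y_2,d\rangle\le\langle y_1',d\rangle .$$
All four heights are equal, which forces $y_1'=y_1$ and $y_2'=y_2$. ■

The lemma also applies to links from $Y+d$ to $Y$, with direction $-d$.

### C. Placing the sensors

Let $H$ be any colored graph with $N$ sufficiently large. Number its vertices, edges and colors by integers in $[1,N]$.

We will place a copy of one small lattice cluster at each of a number of *sites*. A cluster can be moved by a unit vector one lattice line at a time. This is fast if the vector has a small denominator, and slow otherwise. Each vertex of $H$ becomes a set of sites joined in fast directions. All edges of $H$ pass through one narrow gate in a slow direction, where Lemma IV.2 admits only one color per slot.

**Parameters.** Multiply the primes congruent to 1 modulo 4 in increasing order. Let $\gamma$ and $Q$ be the first partial products that reach $N^{10}$ and $N^{100}$, respectively. By the prime number theorem for progressions, the primes involved are $O(\log N)$. Hence $\gamma\le N^{11}$, $Q\le N^{101}$ and $\gamma\mid Q$.

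A product of such primes is the hypotenuse of a primitive Pythagorean triple. We can therefore find coprime integers $\alpha,\beta$ with $\alpha^2+\beta^2=\gamma^2$ by enumeration. Set
$$d_0=\frac{(\alpha,\beta)}\gamma,\quad d_0^\perp=\frac{(-\beta,\alpha)}\gamma,\quad\sigma=\frac\gamma Q,\quad\eta=N^{-150},\quad K=N^6,\quad P=K\gamma^2 .$$
Note that $N^{-91}\le\sigma\le N^{-89}$. A rational unit vector is *simple* if its coordinates have a common denominator of at most $N^7$.

**Sites.** We begin with the following *anchors*, which are distinct points of $Q^{-1}\mathbb Z^2$. Each is *owned* by a vertex of $H$.

- The root owns the *hub* $h_r=(0,3)$ and the *collector* $o=(1,3)$.
- Every other vertex $u$ owns the hub $h_u=(u/Q,-3)$.
- Each edge $e$ has two *ports*, $a_e=\sigma(\chi(e)d_0+e\,d_0^\perp)$ and $b_e=a_e+d_0$. Each end of $e$ owns one of them.

The next lemma, proved in the appendix, connects the anchors without creating unit distances between the wrong sites.

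**Lemma IV.3.** *In polynomial time, each port can be joined to the hub of its owner by a **wire**, that is, a path of $O(\log^2N)$ steps that are simple unit vectors. The inner points of a wire are new sites with the same owner. Any two distinct sites $s,s'$ are at least $1/Q$ apart, and they form one of the following:*

1. *a **loose** pair, meaning $\bigl||s-s'|^2-1\bigr|\ge N^{-123}$;*
2. *a **tight** pair, meaning that $s'-s$ is a simple unit vector, the owners agree, and neither site is $o$;*
3. *a **gate** pair $\{a_e,b_{e'}\}$;*
4. *the pair $\{h_r,o\}$.*

Let $\nu=O(N\log^2N)$ be the number of sites. We may assume $3\nu^2<N^3$.

**Sensors.** Let
$$X=\{x\in\mathbb Z^2:\ 0\le\langle x,d_0\rangle<K\gamma,\ \ 0\le\langle x,d_0^\perp\rangle<K\gamma\}.$$
The *row* of $x$ is the integer $\alpha x_1+\beta x_2\in[0,P)$. Since $\gcd(\alpha,\beta)=1$, every integer value is taken on a line of lattice points spaced $\gamma$ apart. So $X$ has $P$ rows of exactly $K$ points each. For every site $s\ne o$ and every *offset* $x\in X$, we place a sensor $(s,x)$ at $s+\eta x$.

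The collector is populated differently. For each pair $(i,j)$ such that $X$ contains a point $(i,y)$ with $\lfloor y/\gamma\rfloor=j$, we place a node $o_{ij}$ at
$$h_r+\Bigl(1-\frac{\eta^2\gamma^2}8+\eta i,\ \ \eta\Bigl(j\gamma+\frac{\gamma-1}2\Bigr)\Bigr).$$
There are at most $2K\gamma$ values of $i$, each with at most $3K$ values of $j$. This gives at most $6K^2\gamma\le P$ nodes. One of them is the sink.

The network has polynomial size, and $n\ge|X|\ge N^{32}$. Every node lies within $\delta=2K\gamma\eta\le2N^{-133}$ of its site, so the nodes are distinct. We record three facts.

**(F1)** If $s=s'$ or $\{s,s'\}$ is loose, then a slot contains at most one link from the nodes of $s$ to those of $s'$. Indeed, since $\delta\ll N^{-123}$, either all distances between these nodes are below 1 or all exceed 1.

**(F2)** Lemma IV.2 applies to the sensors of a tight pair. Unequal heights differ by at least $\eta N^{-7}=N^{-157}$, which exceeds $\delta^2$.

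**(F3)** Lemma IV.2 applies with $d=d_0$ to the set $Y$ of all sensors at the ports $a_e$, and $Y+d_0$ is the set of sensors at the ports $b_e$. If $x$ is in row $i$, the height of $(a_e,x)$ is $\sigma\chi(e)+\eta i/\gamma$, where the second term is less than $\sigma/2$. So *two heights are equal exactly when both color and row agree*. Otherwise they differ by at least $\eta/\gamma\ge N^{-161}$, while the squared diameter of $Y$ is at most $(2N\sigma)^2\le4N^{-176}$.

### D. Analysis of the construction

**Proposition IV.2.** *Let $1\le\rho\le1+n^{-10}$.*

1. *If a word of length at most $k$, where $k\ge1$, drains all of $H$, then $L^*\le7kP$.*
2. *Suppose that $1\le k'\le N^3$ and that every word of length at most $k'$ drains volume at most $\epsilon$. Then a schedule of length at most $\ell P$ collects at most a fraction $2\ell/k'+O(\epsilon\log^2N)+N^{-6}$ of the sensors.*

*Proof:* (1) We use three routines.

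*Sweep.* For a wire step from $s$ to $s+d$, group the links $(s,x)\to(s+d,x)$ by the value of $\langle x,d\rangle$. There are at most $2K\gamma N^7$ groups, and each fits in one slot by (F2). A sweep runs every wire step by step from port to hub, and then every wire from hub to port. The wires form a forest, so this takes at most $4\nu K\gamma N^7\le P$ slots. A sweep provides a walk from $(s,x)$ to $(s',x)$ for any sites $s,s'\ne o$ with the same owner.

*Playing a color.* For each row, use one slot for all links $(a_e,x)\to(b_e,x)$ with $e$ of that color and $x$ in that row. Use another slot for their reversals. This is valid by (F3) and takes $2P$ slots.

*Finishing.* The squared distance from $(h_r,(i,y))$ to $o_{ij}$ is
$$1-\frac{\eta^2\gamma^2}4+\frac{\eta^4\gamma^4}{64}+\eta^2\Bigl(y-j\gamma-\frac{\gamma-1}2\Bigr)^2 .$$
This is less than 1 if $\lfloor y/\gamma\rfloor=j$, and at least $1+\eta^2$ otherwise. So the sensors at $h_r$ with a given $i$ and a given value of $y\bmod\gamma$ can transmit to their collector nodes together. All sensors at $h_r$ are served in at most $2K\gamma\cdot\gamma=2P$ slots. The collector nodes then transmit to the sink one at a time, in at most $P$ slots.

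Now play the letters of the word in order, with a sweep before each letter and after the last, and then finish. The data of $(s,x)$ follows the walk that drains the owner of $s$, arrives at $(h_r,x)$, and is collected. The length is at most $(k+1)P+2kP+3P\le7kP$.

By (IV.2) and the calculation above, every sender in this schedule is at squared distance at least $1+\eta^2$ from the other receivers of its slot. Since $(1+n^{-10})^2\le1+3N^{-320}<1+\eta^2$, the schedule is valid for the stated range of $\rho$. Some word always drains $H$, so this argument also shows that the network is connected.

(2) The given schedule is also valid for $\rho=1$. Call a link *regular* if it has the form $(s,x)\to(s',x)$, where $\{s,s'\}$ is tight or equals some $\{a_e,b_e\}$. Call any other link *irregular* if the site of its sender is not owned by $r$.

By Lemma IV.3 and (F1)–(F3), a slot contains at most one irregular link for each ordered pair of sites. Call an offset *dirty* if it is the offset of the sender of some scheduled irregular link. The fraction of dirty offsets is at most
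$$\frac{\ell P\nu^2}{PK}\le\frac\ell{N^3}\le\frac\ell{k'} .$$

Consider the regular gate links of one slot. They all cross in the same direction, because the sensors at the ports $a_e$ are all within distance 1 of each other. By (F3), they share one color and one row. Let $w_i$ list, in time order, the colors of the slots whose regular gate links belong to row $i$. Then $\sum_i|w_i|\le\ell P$. Hence at most a fraction $\ell/k'$ of the rows, and thus of the offsets, have $|w_i|>k'$.

Let $x$ be an offset that is not dirty and whose row $i$ has $|w_i|\le k'$. Suppose that $(s,x)$ is collected, and follow its walk until it first reaches a site owned by $r$. By induction along the walk, every sender has offset $x$ and every link is regular. A tight step preserves the owner. A gate step crosses an edge $e$ of $H$, in a slot that contributes the letter $\chi(e)$ to $w_i$. Therefore $w_i$ drains the owner of $s$.

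Apart from $o$, a vertex $u$ owns between $\deg(u)$ and $O(\deg(u)\log^2N)$ sites. So only a fraction $O(\epsilon\log^2N)$ of the sensors with offset $x$ are collected. Finally, the collector contains at most $P\le n/K$ sensors. Adding the four contributions gives the bound. ■

*Proof of Theorem IV.1:* Build the network for the graph of Proposition IV.1, and set $D=7kP$. For a yes-instance, $L^*\le D$.

For a no-instance, apply Proposition IV.2(2) with $k'=mk$, $\epsilon=2/m$ and $\ell=7km^{1/3}$. For large $m$, a schedule of length at most $m^{1/3}D$ collects at most a fraction
$$14m^{-2/3}+O(m^{-1}\log^2m)<m^{-1/3}$$
of the sensors. We have $n\le m^C$ for an absolute constant $C$, so we can take $c=1/(3C)$. ■

## V. Approximation Algorithms

In this section, $\rho$ is fixed and the hidden constants may depend on it.

Partition the plane into square *cells* of side $1/10$. Each cell contains at most $\Delta+1$ nodes. The *type* of a link is the ordered pair of cells that contain its ends. Two types are in the same *class* if one is a translate of the other by multiples of $\lceil10\rho\rceil+12$ cells along both axes. There are $O(1)$ classes. Links of different types in one class are compatible, since their senders are more than $\rho+1$ apart.

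### A. Collecting a sparse set

The following is the usual backbone argument [12], [17].

**Lemma V.1.** *If $S$ has at most $j$ sensors in each cell, all within $h$ hops of $s_0$, then a schedule of length $O(j+h)$ that collects $S$ can be found in polynomial time.*

*Proof:* By serving the classes in turn, any set with at most $j$ links of each type can be scheduled in $O(j)$ slots. Choose a head in every nonempty cell, with $s_0$ as the head of its cell. First let the sensors of $S$ transmit to their heads.

Form a backbone by taking one link of every type that occurs, and joining both its ends to their heads in both directions. The backbone has $O(1)$ links of each type, so it can be scheduled in $O(1)$ slots. The head of every cell that meets $S$ has a backbone path of at most $3h$ links to $s_0$. It suffices to repeat the backbone schedule $3h$ times. ■

**Proposition V.1.** *For fixed $\rho>1$, a randomized polynomial time algorithm finds a schedule of length $O(D)$ whose expected utility is at least $1-1/e$ times the optimum of Problem 1.*

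*Proof:* The senders in one slot are more than $\rho-1$ apart, so a cell contains at most $B=\lceil1/(\rho-1)\rceil^2$ of them. A feasible set thus lies within $D$ hops of the sink and has at most $BD$ sensors in each cell. These two conditions define a partition matroid. A monotone submodular function can be maximized over a matroid within $1-1/e$ in expectation [4]. Apply Lemma V.1 to the resulting set. ■

### B. Selecting compatible links

From now on, let $\rho=1$ and $\Delta\ge2$.

**Lemma V.2.** *The links of one type have an efficiently computable partial order whose chains are exactly their compatible subsets.*

*Proof:* We may assume that two links of this type are compatible. The centers of the two cells are then more than $0.85$ apart. Choose coordinates whose first axis points from the center of the senders' cell to the center of the receivers' cell. Every sender $u$ and every receiver $v$ satisfy $v_1>u_1$ and $|v_2-u_2|<1$. Hence $|u-v|\le1$ if and only if
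$$G(u,v):=v_1-u_1-\sqrt{1-(v_2-u_2)^2}\le0 .$$
Since $-\sqrt{1-t^2}$ is convex,
$$G(u,v)+G(u',v')\le G(u,v')+G(u',v)\quad\text{whenever }(u_2'-u_2)(v_2'-v_2)\ge0. \tag{V.1}$$

If $(u,v)$ and $(u',v')$ are compatible, then $(u_2'-u_2)(v_2'-v_2)>0$. Otherwise, (V.1) with $v$ and $v'$ exchanged would bound a positive sum by a nonpositive one. Write $(u,v)\prec(u',v')$ if the links are compatible and $u_2<u_2'$. Two links are then comparable exactly when they are compatible.

For transitivity, let $(u,v)\prec(u',v')\prec(u'',v'')$. By (V.1),
$$G(u,v'')\ge G(u,v')+G(u',v'')-G(u',v')>0,$$
$$G(u'',v)\ge G(u',v)+G(u'',v')-G(u',v')>0 .$$
So $(u,v)\prec(u'',v'')$. ■

We use the following result of Belgi and Nutov [3, Theorem 3(i)]. Given a directed graph on $q$ vertices, two endpoints, a length budget and a normalized monotone submodular reward, a deterministic polynomial time algorithm finds a feasible walk whose reward is within a factor $O(\log q)$ of the best.

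A type has at most $(\Delta+1)^2$ links. Add a least and a greatest element to its partial order, and give all arcs length zero. We can then maximize a monotone submodular function over the compatible sets of one type within a factor $\tau=O(\log\Delta)$.

**Lemma V.3.** *A normalized monotone submodular function $\phi$ on links can be maximized over all compatible sets within a factor $O(\tau)$ in polynomial time.*

*Proof:* Fix a class and process its types in order. For type $j$, choose a $\tau$-approximate compatible set $I_j$ for the marginal function $\phi(\cdot\mid I_1\cup\dots\cup I_{j-1})$. The union $I$ of these sets is compatible. If $O$ is any compatible set in this class, with part $O_j$ of type $j$, then
$$\phi(O)\le\phi(I)+\sum_j\phi(O_j\mid I_1\cup\dots\cup I_{j-1})\le(1+\tau)\phi(I).$$
By subadditivity, taking the best class loses only another constant factor. ■

### C. Minimum latency aggregation

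Algorithm 1 first finds a connected spanning subgraph whose links can all be activated quickly. It uses this subgraph to move the data to a sparse set of leaders, and then collects the leaders. Below, *rank* is the graphic matroid rank of a link set, with directions ignored.

---
**Algorithm 1** Aggregation through sparse leaders

Input: a network; Output: a schedule that collects $V$

1: **if** $\Delta\le R$ **then return** the schedule of Lemma V.1 for $V$;

2: Repeatedly apply Lemma V.3 to the marginal rank, until the union $G'$ of the chosen sets $I_1,\dots,I_\lambda$ connects all nodes;

3: $b\leftarrow\lceil\sqrt{\Delta/\lambda}\,\rceil$, and take a maximal set of centers at pairwise distance more than $2b$ in $G'$;

4: Choose a leader within distance $b$ of each center in $G'$, with at most $\lceil(\Delta+1)/b\rceil$ leaders in each cell;

5: Schedule $I_1,\dots,I_\lambda$ and their reversals, $3b$ times over;

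6: Collect the leaders by Lemma V.1.

---

**Theorem V.1.** *For $\rho=1$, Algorithm 1, with the subroutine of [3], is a deterministic polynomial time $O(\sqrt{\Delta\log\Delta})$-approximation for Problem 2.*

*Proof:* If $\Delta\le R$, the length is $O(R)=O(L^*)$. Otherwise, the nodes occupy $O(R^2)$ cells, so $n=O(\Delta^3)$ and $\log n=O(\log\Delta)$.

The $L^*$ slots of an optimal schedule together have rank $n$. By submodularity, one of them always supplies at least a $1/L^*$ fraction of the missing rank. Each iteration of line 2 therefore supplies an $\Omega(1/(\tau L^*))$ fraction, and $\lambda=O(\tau L^*\log n)$.

The balls of radius $b$ around the centers are disjoint. Each has at least $b$ nodes, since $G'$ is connected and $b\le n$. Let each center spread one unit of flow evenly over $b$ nodes of its ball. Every cell receives at most $(\Delta+1)/b$ units. By the integrality of flows, the leaders of line 4 exist and can be found efficiently.

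Every node is within distance $3b$ of a leader in $G'$. Each repetition in line 5 allows one hop along any edge of $G'$, so all data reaches the leaders. The total length is
$$6b\lambda+O(\Delta/b+R)=O(\lambda+\sqrt{\Delta\lambda}+R).$$
Since $L^*\ge\max(R,\log_2n)$, the ratio is $O(\tau\log\Delta+\sqrt{\tau\Delta})=O(\sqrt{\Delta\log\Delta})$. ■

**Remark:** Using the earlier $O(q^\epsilon)$-approximation of [16, Theorem 15] in place of [3] gives the ratio $O(\Delta^{1/2+\epsilon})$ for every fixed $\epsilon>0$.

### D. Discussion

Since $\Delta\le n$, the best polynomial time ratio for Problem 2 with $\rho=1$ lies between $\Delta^c$ and $O(\sqrt{\Delta\log\Delta})$, unless P = NP. Our constant $c$ is very small, and we have not tried to optimize it.

The hard networks are dense and precisely placed. Some restriction of this kind is unavoidable. Lemma V.1 gives a constant ratio for Problem 2 when $\Delta=O(R)$, and Proposition V.1 gives a constant bi-criteria ratio when the interference range has a fixed margin.

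Our hardness proof uses both protocol interference and the free choice of routes. It does not address the conjecture in [18] about a given tree under 1-hop interference.

## VII. Conclusion

When the interference and communication ranges are equal, unit disk networks can simulate the draining of arbitrary colored graphs. As a result, both deadline constrained aggregation with joint routing and minimum latency aggregation are NP-hard to approximate within a polynomial factor. We also reduced the approximation ratio for minimum latency to $O(\sqrt{\Delta\log\Delta})$. It remains open to determine the right exponent, and to find a comparable bi-criteria algorithm for submodular utility when $\rho=1$.

## VIII. Appendix

### A. Proof of Lemma IV.3

**Simple steps.** We first show that a vector of $Q^{-1}\mathbb Z^2$ of bounded length is a sum of $O(\log^2N)$ simple unit vectors. By partial fractions, its first coordinate is an integer plus $\sum_{p\mid Q}j_p/p$, where $p$ ranges over primes and the $j_p$ are integers.

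For each such $p$, take a primitive triple $\alpha_p^2+\beta_p^2=p^2$, and choose $0\le i_p<p$ with $2\alpha_pi_p\equiv j_p\pmod p$. Taking $i_p$ copies of each of $(\alpha_p,\beta_p)/p$ and $(\alpha_p,-\beta_p)/p$ adds $j_p/p$ plus an integer to the first coordinate, and nothing to the second. Over all $p$, this uses $O(\log^2N)$ steps. What remains is an integer of size $O(\log^2N)$, which we cover by steps $(\pm1,0)$. The second coordinate is handled in the same way.

**Spacers.** For a port $a$ with hub $h$, write $h-a=d_1+\dots+d_j$ as above. The wire takes the steps
$$g_0,\ g_1,d_1,\ g_2,d_2,\ \dots,\ g_j,d_j,\ -g_0,-g_1,\dots,-g_j .$$
The *spacers* $g_0,\dots,g_j$ are simple unit vectors to be chosen, with separate variables for different wires.

Formally, each site is a *base point* in $Q^{-1}\mathbb Z^2$ plus the sum of a set of spacers. This set is empty for an anchor. For an inner site, it is a nonempty prefix or suffix of $g_0,\dots,g_j$. Two observations follow.

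- (i) Two sites with the same spacer set are both anchors, or are joined by a step $d_i$.
- (ii) If a site has exactly one spacer, its base point is an end of its own wire.

**Choosing the spacers.** Order all spacers, and fix them one at a time. When it is the turn of $g$, consider each formal difference of two sites in which $g$ has coefficient $+1$, and delete all later spacers from it. This gives at most $\nu^2$ expressions $g+v$, where $v$ is already determined. For each of them we require
$$|g+v|\ge1/Q,\qquad\text{and}\qquad\bigl||g+v|^2-1\bigr|\ge N^{-123}\ \text{ if }v\ne0. \tag{A.1}$$
If $v$ contains a spacer, then $v$ or $-v$ was an expression at an earlier turn, so $|v|\ge1/Q$. Otherwise $v\in Q^{-1}\mathbb Z^2$. Thus either $|v|\ge1/Q$, or $v$ is zero and contains no spacer.

The candidates for $g$ are the $N^3$ distinct simple unit vectors $(i^2-1,2i)/(i^2+1)$, for $1\le i\le N^3$. Any two are at least $N^{-14}>2/Q$ apart. So for each expression, the first condition of (A.1) excludes at most one candidate.

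The second condition fails only if $\bigl|2\langle g,v\rangle+|v|^2\bigr|<N^{-123}$. This confines $g$ to a strip of width at most $N^{-123}Q\le N^{-22}$. Three candidates lie on a circle and so are not collinear. Their denominators are at most $N^7$, so their triangle has area at least $N^{-21}/2$. Its sides have length at most 2, so its least altitude, which is its width, is at least $N^{-21}/2$. The strip therefore contains at most two candidates.

In total, at most $3\nu^2<N^3$ candidates are excluded, and enumeration finds a valid one.

**Classifying the pairs.** Two anchors are at least $1/Q$ apart. Unless they form a gate pair or the pair $\{h_r,o\}$, their distance is below $1/2$ or above $3/2$, so they are loose. By (i), any other pair with equal spacer sets is tight.

If the spacer sets differ, the difference of the two sites is $\pm(g+v)$, where $g$ is its last spacer. By (A.1), the sites are at least $1/Q$ apart, and they are loose unless $v=0$.

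If $v=0$, the base points agree and the spacer sets differ only in $g$. If both sets are nonempty, they intersect, so the sites lie on one wire. If one set is empty, (ii) shows that this anchor is an end of the other site's wire. In both cases the pair is tight. ■
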